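# Naïve Sampling Can Fail Even When the Naïve Assumption Holds Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

*Naïve sampling* is a strategy for combinatorial multi-armed bandits whose reward is roughly a sum of one term per variable. Its known guarantees need a number of iterations exponential in the number $n$ of variables. We show that they cannot be made polynomial, even for exactly additive rewards. Fix any parameters $\epsilon_0,\epsilon_l\in(0,1)$ and $\epsilon_g\in[0,1)$ of $\epsilon$-greedy naïve sampling. We construct two families of additive instances with optimal expected reward 1. The first has no noise and at most $n$ values per variable. With high probability, the strategy finds nothing better than $o(1)$ in $\exp(n/\ln^8 n)$ iterations, and this exponent is optimal up to logarithmic factors. The second has any fixed number $K\ge2$ of values per variable and specially designed noise of vanishing amplitude. With high probability, the strategy improves on a random guess by only $o(1)$ in $\exp(n^{1/18})$ iterations. In contrast, a small change to the per-variable averages yields a polynomial bound on every additive instance.

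## 1. Introduction

A move in a real-time strategy game assigns an action to each of many units, so there are far too many moves to try them all. Ontañón (2013, 2017) models this choice as a *Combinatorial Multi-armed Bandit* (CMAB) and addresses it with *naïve sampling*. One local bandit per unit proposes actions, and a global bandit chooses among the combinations proposed so far. The design rests on the *naïve assumption*, which says that the reward is approximately additive over the units.

The guarantees for finding a good move (Ontañón, 2017, Propositions 2 and 3) do not use that assumption. They rely on each combination having a positive, exponentially small probability of being sampled. The strategy does much better in experiments, and Ontañón argues that loose additivity is enough for it to work well. It is therefore natural to expect a polynomial guarantee under exact additivity.

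This paper shows that there is no such guarantee. For all fixed $\epsilon_0,\epsilon_l\in(0,1)$ and $\epsilon_g\in[0,1)$, and every tie-breaking rule, we give: (1) noise-free additive instances, with a growing number of values per variable, on which the simple regret stays at $1-o(1)$ for $\exp(n/\ln^8 n)$ iterations; and (2) noisy additive instances, with any fixed number $K\ge2$ of values per variable, on which it stays at $1-1/K-o(1)$ for $\exp(n^{1/18})$ iterations. Both bounds hold with high probability, and they also hold if the final move is read directly from the local bandits. We complement them with (3) a polynomial upper bound for a modified update rule.

Section 2 gives definitions. Section 3 presents the lower bounds, and Section 4 the modified rule. Related work and conclusions follow, and all proofs are in Appendix A.

## 2. Background

This section fixes the problem and the strategy, following Ontañón (2017).

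### 2.1 Additive CMABs

A CMAB has variables $X_1,\dots,X_n$, where $X_i$ takes $K_i\ge2$ values. A *macro-arm* $x$ assigns a value to each variable. Pulling $x$ returns an independent sample from a distribution on $[0,1]$ that depends only on $x$ and has mean $\mu(x)$. Throughout, all macro-arms are legal. The CMAB is *additive* if
$$\mu(x)=\sum_i\mu_i(x_i).$$
The *simple regret* of recommending $x$ is $\max_y\mu(y)-\mu(x)$.

### 2.2 $\epsilon$-greedy Naïve Sampling

For each variable $X_i$ and value $v$, the strategy NS$(\epsilon_0,\epsilon_l,\epsilon_g)$ stores a *local average*: the average reward of all earlier pulls with $x_i=v$. The *favorite* $g_i^t$ at iteration $t$ is a value with the highest local average. The global MAB stores the macro-arms pulled so far. One with the highest average reward is the *incumbent*.

Each iteration independently has one of three types, and pulls a macro-arm $x^t$:

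- *Exploration*, with probability $\epsilon_0$. Independently for each $i$, the value $x_i^t$ is drawn uniformly with probability $\epsilon_l$, and equals $g_i^t$ otherwise.
- *Greedy pull*, with probability $\alpha=(1-\epsilon_0)(1-\epsilon_g)$. The incumbent is pulled.
- *Replay*, with probability $(1-\epsilon_0)\epsilon_g$. A uniformly chosen member of the global MAB is pulled.

The first iteration is always an exploration. A *tie-breaking rule* resolves ties, and picks the favorite of any variable that still has an untried value. It may use the observed history and its own coins.

We call the parameters *admissible* if $\epsilon_0,\epsilon_l\in(0,1)$ and $\epsilon_g\in[0,1)$. The settings $(0.8,0.4,0)$ and $(0.4,0.33,0)$ from Ontañón's experiments are admissible.

The *candidates up to iteration $T$* are $x^1,\dots,x^T$ and $g^1,\dots,g^T$. They include the most sampled macro-arm, the incumbent, and the combination of locally best values.

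Parameters are fixed as $n\to\infty$. *With high probability* (w.h.p.) means with probability $1-o(1)$.

## 3. Lower Bounds for Naïve Sampling

One loss is easy to see. An exploration randomizes about an $\epsilon_l$ fraction of the variables, which can cost reward of order $\epsilon_l$. That loss shrinks with $\epsilon_l$, and it does not affect the favorites. We show something stronger: for arbitrarily small fixed $\epsilon_l$, the favorites themselves can be almost worthless.

The intuition is as follows. The incumbent is typically better than an average exploration, and each greedy pull credits that advantage to all $n$ of its values. The true advantage of a single value may be only of order $1/n$. The local MABs therefore tend to copy the incumbent. The difficulty in a proof is that the incumbent changes. While two incumbents compete, their biases can cancel and let the true advantages show through. Our first construction limits what can be gained at these moments. The second uses one such moment to lead the strategy into a trap.

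### 3.1 Deterministic Rewards

**Proposition 1.** *Fix admissible parameters and a tie-breaking rule. For every large $n$ there is an additive CMAB with $n$ variables, at most $n$ values per variable, deterministic rewards, and optimal reward 1, such that w.h.p. every candidate up to iteration $\exp(n/\ln^8 n)$ has reward at most $2/\ln\ln n$* (proof in Appendix A).

Every exploration pulls an optimal macro-arm with probability at least $\prod_i(\epsilon_l/K_i)$. This is the estimate behind Proposition 3 of Ontañón (2017). It shows that $\exp(O(n\ln n))$ iterations suffice to pull the optimum of *any* CMAB with $K_i\le n$. Proposition 1 says that this exponent is tight up to logarithmic factors. This remains true if we assume additivity, remove all noise, and ask for only a fixed positive fraction of the optimal reward.

By comparison, optimizing one variable at a time solves the same instance exactly in at most $n^2$ pulls.

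### 3.2 A Fixed Number of Values per Variable

Units in a game usually have few actions. The next result covers this case, including binary variables.

**Proposition 2.** *Fix $K\ge2$, admissible parameters, and a tie-breaking rule. For every large $n$ there is an additive CMAB with $n$ variables of $K$ values each and optimal expected reward 1, such that w.h.p. every candidate up to iteration $\exp(n^{1/18})$ has expected reward at most $1/K+n^{-1/3}$. A uniformly random macro-arm has expected reward $1/K$. The noise depends on the macro-arm, and every reward is within $n^{-1/18}$ of its mean* (proof in Appendix A).

In this instance the noise first helps the strategy. It arranges a brief period in which the favorites of a small group of variables are unusually good. An exploration in that period finds a macro-arm, the *bait*, that is better than everything seen before. All local MABs then copy the bait. Later explorations are random perturbations of it and have lower means, so they do not replace it. Meanwhile the other variables, which carry almost all the reward, stay at values chosen in ignorance.

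## 4. Shielding the Local MABs

Both lower bounds use the fact that greedy pulls enter the local averages. Define *shielded naïve sampling* by one change: the local averages of $X_i$ use only those explorations in which $X_i$ was drawn uniformly.

**Proposition 3.** *Consider an additive CMAB with at most $K$ values per variable. Let $\epsilon_0,\epsilon_l\in(0,1]$, $\epsilon_g\in[0,1]$ and $\delta\in(0,1)$. After $T$ iterations of shielded naïve sampling, with probability at least $1-\delta$, the vector of favorites has simple regret at most*
$$18\,n\sqrt{\frac{K\ln(4nK/\delta)}{\epsilon_0\epsilon_l T}}$$
(proof in Appendix A).

These results also distinguish the two kinds of two-phase strategy tested by Ontañón (2017):

- In his Experiment 2, an admissible first phase is followed by a phase with no explorations. That phase adds no macro-arms, so our lower bounds apply to every macro-arm pulled, wherever the phase boundary lies.
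- In his Experiment 5, the first phase has $\epsilon_0=\epsilon_l=1$. Shielding changes nothing there, so Proposition 3 applies to the favorites at the end of that phase.

## 5. Related Work

The closest work is that of Ontañón (2017). Its lower bound on simple regret (Proposition 5) concerns a two-phase strategy whose first phase has constant length. We know of no earlier superpolynomial lower bound for naïve sampling on additive rewards. Shleyfman, Komenda, and Domshlak (2014) proposed gathering per-variable information separately from evaluating macro-arms. Our results give a worst-case reason for that separation.

Exponential lower bounds are known for Thompson sampling in combinatorial semi-bandits (Wang & Chen, 2018), even with linear rewards (Zhang & Combes, 2021). The linear examples use constrained decision sets, such as two disjoint paths, and the good components are rarely sampled. In our examples there are no constraints, and every value is sampled at a linear rate. Li, Lai, and Wang (2026) exhibit traps for independent gradient learners with a common reward. Those traps come from non-additive reward tables.

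Qin and Russo (2022) study bandit algorithms that are confounded by exogenous variation. Here the strategy creates the confounding itself. Estimating only from randomized rounds is a standard remedy (e.g., Langford & Zhang, 2007), and Proposition 3 is a routine application of it.

When the favorites copy the incumbent, naïve sampling resembles the (1+1) evolutionary algorithm with a constant mutation rate. That algorithm is known to be slow on linear functions (Witt, 2013), and the trap in Proposition 2 uses the same effect. Those results do not apply directly, since the favorites depend on the whole history and need not equal the incumbent. Lemma 3 below is the counting argument familiar from coin weighing and Mastermind (Erdős & Rényi, 1963; Chvátal, 1983).

## 6. Conclusions

Exact additivity does not give $\epsilon$-greedy naïve sampling a polynomial guarantee for any fixed admissible parameters. In the worst case, the strategy gains almost nothing over a random guess for a superpolynomial number of iterations. Shielding the local averages and recommending the favorites removes the problem.

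The lower bounds are asymptotic, and they do not contradict the good performance observed in games. They do not cover parameters that change with $n$, inadmissible settings such as $\epsilon_0=1$, or a UCB1 global policy. We also do not know whether the same failure can occur with deterministic rewards and a fixed number of values per variable.

## Appendix A

We first collect some facts about sampling, and then prove the propositions.

### A.1 Preliminary Analysis

Write $L=\ln n$. Implied constants may depend on the fixed parameters, including $K$ in Proposition 2. We use Hoeffding's (1963) inequality. We also use the Chernoff bound $\Pr[Y\ge y]\le2^{-y}$, valid for a sum $Y$ of independent indicators when $y\ge6\,\mathbb EY$.

An exploration pulls any given macro-arm with probability at most $(1-\epsilon_l/2)^n$. So within $\exp(o(n))$ iterations, w.h.p. no macro-arm is explored twice. In the lower bounds we may therefore let each exploration create a new *entry* of the global MAB. Let $E_t$ be the number of entries after iteration $t$.

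By Hoeffding's inequality, w.h.p. the following holds for all $t$:
$$\text{the count of each type in iterations }1,\dots,t\text{ is within }\sqrt{t(L+\ln t)}\text{ of its mean.}\tag{1}$$
On this event, $H_t:=\sum_{s\le t}1/E_s=O(L+\ln t)$. Unless stated otherwise, "the past" of an iteration includes its type and its favorites.

The first lemma is a standard martingale bound.

**Lemma 1.** *Let $Y_s\in[-1,1]$ be adapted to a filtration $(\mathcal F_s)$, let $0<\lambda\le1/2$, and let $u>0$. With probability at least $1-e^{-u}$, for all $t$,*
$$\sum_{s\le t}Y_s\le\sum_{s\le t}\mathbb E[Y_s\mid\mathcal F_{s-1}]+\lambda\sum_{s\le t}Y_s^2+\frac u\lambda .$$

*Proof.* For $y\ge-1/2$ we have $e^{y-y^2}\le1+y$. Hence $\exp\sum_{s\le t}(\lambda Y_s-\lambda^2Y_s^2-\lambda\mathbb E[Y_s\mid\mathcal F_{s-1}])$ is a nonnegative supermartingale starting at 1. It ever exceeds $e^u$ with probability at most $e^{-u}$. ∎

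In the lower bounds we take $u=L^2$, which permits polynomially many applications. For example, take $\lambda=1/2$, and let $-Y_s$ indicate an exploration with $x_i=v$. The number of such explorations up to $t$ is then at least $\frac23(\epsilon_lE_t/K_i-2L^2)$. So w.h.p., for all $i$, $v$ and $t\ge K_iL^3$,
$$\#\{\text{explorations up to }t\text{ with }x_i=v\}\ge\frac{\epsilon_0\epsilon_l\,t}{2K_i}.\tag{2}$$

Explorations and replays together are called *non-greedy* pulls. The next lemma transfers bounds from explorations to all non-greedy pulls.

**Lemma 2.** *Fix $0<\lambda\le1/2$ and a function $\psi$ from entries to $[-1,1]$. Let $\psi_s$ be its value on the entry pulled at iteration $s$. With probability at least $1-e^{-L^2}$, the following holds for all $t$, all real $c$ and all $D\ge0$. If the sum of $\psi_s-c$ over explorations is at most $D$ at every time up to $t$, then*
$$\sum_{\text{non-greedy }s\le t}(\psi_s-c)\le D(1+H_t)+\lambda\sum_{\text{replays }s\le t}\psi_s^2+\frac{L^2}\lambda .$$

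*Proof.* Apply Lemma 1 to $\psi_s$ on replays. The conditional mean at a replay is the average of $\psi$ over the existing entries. Under the hypothesis, this is at most $c+D/E_{s-1}$. Adding the sum over explorations gives the claim. ∎

**Lemma 3.** *Let $z$ be uniform on $\{1,\dots,K\}^m$ and independent of all other randomness. Suppose that, once this other randomness is fixed, the first $t$ iterations depend on $z$ only through the number of agreements of each $x^s$ with $z$. To each transcript of these iterations, assign a set of vectors of probability at most $\delta$. Then $z$ lies in the set assigned to its own transcript with probability at most $(m+1)^t\delta$.*

*Proof.* With the other randomness fixed, there are at most $(m+1)^t$ transcripts. Take a union bound. ∎

Both lower bounds are proved for a random instance. Averaging then gives a fixed instance on which the conclusion holds w.h.p.

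### A.2 Propositions and Proofs

*Proposition 1 (deterministic rewards).*

*Proof.* Set
$$h=\frac1{\ln L},\qquad w=h^2,\qquad K=\lfloor n/L^6\rfloor,\qquad k=\lfloor n/L^7\rfloor,\qquad m=n-k-1,$$
$$t_0=\lceil KL^4\rceil,\qquad T=\lfloor\exp(n/L^8)\rfloor,\qquad q=\epsilon_l/2,\qquad\eta=\alpha q/7 .$$
There are three kinds of variable:

- a binary *switch* $x_0$;
- $k$ binary *ladder* variables, whose sum is $S(x)$;
- $m$ *main* variables, with $K$ values each.

Draw $z$ uniformly from $\{1,\dots,K\}^m$, and let $F(x)$ count the main variables with $x_i=z_i$. The reward is
$$\mu(x)=h\,x_0+\frac wk\,S(x)+\frac{1-h-w}m\,F(x).$$
It is additive and has maximum 1.

Let $R_t$ be the largest reward before iteration $t$, with $R_1=0$. An exploration is a *record* if $\mu(x^t)\ge R_t$. Every incumbent was a record when it was explored. A main variable $i$ is *exposed* once some record has $x_i=z_i$. A pair $(t,i)$ is *fresh* if iteration $t$ is a record and $x_i^t=z_i\ne g_i^t$.

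**Step 1: there are few records and few fresh pairs.** Given the past of an exploration, $S$ is a sum of independent bits whose means lie in $[q,1-q]$. Changing one bit from 0 to 1 multiplies the probability of an outcome by at least $q$. Double counting gives
$$(j+1)\Pr[S=j+1]\ge q(k-j)\Pr[S=j].$$
So $\Pr[S=j]\le2q^{-2}\Pr[S=j+1]$ for $j\le(1-q/2)k$. Also $\Pr[S>(1-q/2)k]\le e^{-q^2k/2}$. Hence, for every real $y$,
$$\Pr[S\ge y]\le2q^{-2}\Pr[S\ge y+1]+e^{-q^2k/2}.$$

Put $\Delta=w/k$. Apply this inequality twice, conditioning on the variables outside the ladder. Given the past, for some constant $C$,
$$\Pr[\mu(x^t)\ge R_t-\Delta]\le C\Pr[\mu(x^t)\ge R_t+\Delta]+Ce^{-q^2k/2}.$$
The event on the right occurs at most $1/\Delta$ times in a run. So the left side, summed over explorations up to $T$, has expectation $O(k/w)$. In particular, the expected number of records is $O(k/w)=o(wK)$.

A main variable changes the reward by at most $1/m\le\Delta$. Given the past, $(t,i)$ is therefore fresh with probability at most $K^{-1}\Pr[\mu(x^t)\ge R_t-\Delta]$. The expected number of fresh pairs is thus $O(mk/(Kw))=o(wm)$.

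By Markov's inequality, w.h.p. there are at most $wK/50$ records and at most $wm/8$ fresh pairs up to $T$.

**Step 2: little is found in the first $t_0$ iterations.** Fix a transcript of $t_0$ iterations with at most $wK/50$ records. For an independent uniform $z$, the number of exposed variables is a sum of independent indicators with mean at most $wm/50$. It exceeds $wm/8$ with probability at most $2^{-wm/8}$. Similarly, each favorite vector has $F>wm/4$ with probability at most $2^{-wm/4}$. We have
$$(m+1)^{t_0}(t_0+1)\,2^{-wm/8}=\exp\big(O(n/L)-\Omega(wn)\big)=o(1).$$
By Lemma 3 and Step 1, w.h.p. at most $wm/8$ variables are exposed by iteration $t_0$, and $F(g^t)\le wm/4$ for all $t\le t_0$.

Let $\sigma>t_0$ be the first iteration with $F(g^\sigma)>wm/4$. By the Chernoff bound, w.h.p. every exploration up to $T$ satisfies $F(x^t)\le F(g^t)+wm/4$. Thus every macro-arm pulled at a time $t<\sigma$ with $t\le T$ satisfies
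$$hx_0\le\mu(x)\le hx_0+2w.\tag{3}$$

**Step 3: an unexposed variable does not favor its correct value.** Let $t_0\le t<\sigma$ and $t\le T$. The estimates in this step hold w.h.p. for all such $t$ simultaneously.

By (2) and (3), after $O(L^3)$ iterations the favorite of the switch is 1 and the incumbent has $x_0=1$. From then on, an exploration has $x_0=0$ with probability $q$. By Lemma 1 with $\lambda=\eta$, the function $\psi=\mathbf 1[x_0=0]$ satisfies the hypothesis of Lemma 2 with $c=q+\eta$ and $D=O(L^3)$. By Lemma 2 with $\lambda=\eta$, and by (1), at most $((1-\alpha)q+3\eta)t$ of the first $t$ pulls have $x_0=0$. So the average reward of all these pulls is at least
$$h(1-q+\alpha q-3\eta)=h(1-q+4\eta).\tag{4}$$

Next, for a main variable $i$, take
$$\psi=\mathbf 1[x_i=z_i]\,\big(q-\eta-\mathbf 1[x_0=0]\big).$$
In each exploration, reveal $x_i$ before $x_0$. The conditional mean of $\psi$ is then at most $-\eta\,\mathbf 1[x_i=z_i]\le-\eta\psi^2$. By Lemma 1 with $\lambda=\eta$, all partial sums of $\psi$ over explorations are at most $L^2/\eta$.

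Let $N$ count the non-greedy pulls up to $t$ with $x_i=z_i$. By (2), $N=\Omega(t/K)$. Since $t\ge KL^4$, Lemma 2 bounds the sum of $\psi$ over non-greedy pulls by
$$\eta N+O\big(L^2(L+\ln t)\big)\le2\eta N .$$
So at least a fraction $q-3\eta$ of these $N$ pulls have $x_0=0$.

If $i$ is unexposed after iteration $t$, no greedy pull has had $x_i=z_i$. By (3), the local average of $z_i$ is then at most $h(1-q+3\eta)+2w$. This is below (4), since $w=o(h)$. By (2), all values have been tried. The highest local average of a variable is at least the average of all pulls, so $g_i^{t+1}\ne z_i$.

**Step 4: conclusion.** Suppose that $\sigma\le T$. By Step 3, a variable first exposed at a time in $(t_0,\sigma)$ is exposed through a fresh pair. So at most $wm/8+wm/8$ variables are exposed before $\sigma$. Step 3 then gives $F(g^\sigma)\le wm/4$, a contradiction.

Hence $\sigma>T$, and every candidate up to $T$ has reward at most $h+2w\le2/\ln\ln n$. ∎

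*Proposition 2 (a fixed number of values).*

*Proof.* Set
$$k=\lfloor n^{1/17}\rfloor,\qquad t_1=k^5,\qquad p=k^{-7},\qquad a=k^{-8},\qquad T=\lfloor\exp(n^{1/18})\rfloor,$$
$$\eta=L^{-5},\qquad\rho=L^{-2},\qquad\nu=\epsilon_l/K,\qquad c_0=\alpha\epsilon_0\nu/10 .$$
Split the variables into a group $A$ of size $k$ and a group $B$ of size $n-k$. Draw $z$ uniformly from $\{1,\dots,K\}^n$. Let $f_A(x)$ and $f_B(x)$ be the fractions of the two groups on which $x$ agrees with $z$. The expected reward is
$$\mu(x)=af_A(x)+(1-a)f_B(x).$$
It is additive, has maximum 1, and has average $1/K$.

Let $M(y)=(1-\epsilon_l)y+\nu$, so that $M(1/K)=1/K$. Note that $(n-k)a^2=\Omega(k)$ and $\ln T=o(k\eta^2)$. By Hoeffding's inequality, w.h.p. every exploration up to $T$, in each run considered below, satisfies
$$|f_A(x^t)-M(f_A(g^t))|\le\eta,\qquad|f_B(x^t)-M(f_B(g^t))|\le a\eta/2.\tag{5}$$
Define
$$y_0=\nu+\frac{1-\nu}K,\qquad y_1=M(y_0),\qquad y_2=M(y_1),\qquad\theta=\frac{1-a}K+a(y_2+5\eta).$$
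The $y_j$ are constants with $y_0>y_1>y_2>1/K$. Put $\gamma=y_1-y_2$.

**The reward distributions.** A macro-arm is a *bait* if $|f_A(x)-y_1|\le3\eta$. It is *masked* if it is not a bait and $|f_B(x)-1/K|\le a\eta$. A macro-arm that is not masked always returns $\mu(x)$.

As part of the instance, label each macro-arm *high* with probability $\rho$ and *marked* with probability $k^{-4}$, all independently. Each pull draws a fresh $\zeta$ uniformly from $\{t_1^{-2j}:1\le j\le t_1^3\}$. Its only purpose is to avoid ties. The *score* of the pull is
$$\phi=\begin{cases}k^2&\text{if }x\text{ is marked},\\ 1+\zeta&\text{if }x\text{ is high and not marked},\\ c_0f_A(x)&\text{otherwise.}\end{cases}$$
Put $r=\theta+k^{-16}\phi$. A masked macro-arm returns $r$ with probability $1-p$. With probability $p$ it returns the *outlier* $r+(\mu(x)-r)/p$.

The mean is exactly $\mu(x)$. For a masked macro-arm, $|\mu(x)-r|\le2a$ and $\mu(x)=1/K+o(1)$. So all rewards lie in $[0,1]$ and within $2/k\le n^{-1/18}$ of their means.

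Since w.h.p. no macro-arm is explored twice, we may give each entry fresh labels. We draw in advance the labels of the entries, the iteration types, the indices of replayed entries, and one $\zeta$ and one outlier coin per iteration.

In the *ideal run*, every pull returns $\theta+k^{-16}\phi$, whether or not the macro-arm is masked. Comparing average rewards there amounts to comparing average scores. The *unmarked run* is the ideal run with all marks ignored. Steps 1–3 show that w.h.p. the ideal run pulls a bait by iteration $t_1$.

**Step 1: the first high entry takes control.** W.h.p. the first $L^4$ iterations create a high entry and no marked entry. Call the first high entry $b^1$. By Lemma 3 and Hoeffding's inequality, w.h.p. every macro-arm pulled in those iterations has $|f_A-1/K|\le\eta$. In particular, this holds for $b^1$, and none of them is a bait.

We claim that w.h.p. $b^1$ remains the incumbent of the unmarked run until $t_1$. W.h.p. the first $t_1$ values of $\zeta$ are distinct, so any two differ by a factor of at least $t_1^2$. The high entry that has received the largest $\zeta$ is then the unique incumbent. So $b^1$ can lose its position only through a non-greedy pull of another high entry.

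Consider the $u$-th iteration after $b^1$ is created, and let $G$ count the greedy pulls in between. Condition on the types, the replay indices and the creation time of $b^1$. This iteration is a non-greedy pull of another high entry with probability at most $\rho$. Independently, its $\zeta$ exceeds those of all $G$ greedy pulls with probability at most $1/(G+1)$. Since $G$ is binomial, $\mathbb E[1/(G+1)]\le1/(\alpha u)$. The sum $\sum_{u\le t_1}\rho/(\alpha u)$ is $O(1/L)$, which proves the claim.

Write $Q_i(v)$ for the local average of the scores, and let $k\le t\le t_1$. In the unmarked run, (1) gives $Q_i(b_i^1)\ge\alpha/2$ after iteration $t$. By Lemmas 1 and 2 with $\lambda=1/2$, only $O(\rho t+L^3)=o(t)$ non-greedy pulls are of high entries. By (2), every $v\ne b_i^1$ therefore has
$$Q_i(v)\le\frac{c_0t+o(t)}{\epsilon_0\nu t/2}=\frac\alpha5+o(1).$$
So $g^t=b^1$ for $k<t\le t_1$.

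**Step 2: precise local averages.** Let $\mathcal D$ be the distribution of an exploration whose favorites are $b^1$, and let $\mathcal D_i$ be its $i$-th marginal. Let $\phi_0\in[0,1]$ be the score with marks and $\zeta$ omitted, and put $\bar\phi=\mathbb E_{\mathcal D}\phi_0\le\rho+c_0$. The omitted values of $\zeta$ sum to at most $1/t_1$. For $i\in A$,
$$\mathbb E_{\mathcal D}[\phi_0\mid x_i=v]=\bar\phi+d\,\big(\mathbf 1[v=z_i]-\mathcal D_i(z_i)\big),\qquad d=\frac{(1-\rho)c_0}k.\tag{6}$$

Let $\psi$ be $\mathbf 1[x_i=v]$ or $\mathbf 1[x_i=v]\phi_0$, and let $k^4/(2L)\le t\le t_1$. Apply Lemma 1 to $\pm\psi$ with $\lambda=k^{-3/2}$. Up to time $t$, all partial sums of $\psi-\mathbb E_{\mathcal D}\psi$ over explorations have absolute value at most
$$k+\lambda t+L^2/\lambda=O(tk^{-3/2}).$$
By Lemma 2 with the same $\lambda$, and by (1), the sum of $\psi$ over non-greedy pulls is $(1-\alpha)t\,\mathbb E_{\mathcal D}\psi+o(t/k)$. There are $\alpha t+o(t/k)$ greedy pulls, and all but at most $L^4$ of them pull $b^1$. W.h.p. these estimates hold uniformly in $i$, $v$ and $t$.

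Let $\tau$ be the iteration that creates the first marked entry, $b^2$. W.h.p. $k^4/L\le\tau\le Lk^4$. The ideal and unmarked runs agree until the reward at $\tau$ is returned. Just before that, for $i\in A$:

- Each $v\ne b_i^1$ has been pulled $(1-\alpha)\nu\tau+o(\tau/k)$ times, and $Q_i(v)$ equals (6) up to $o(1/k)$.
- We have $Q_i(b_i^1)=\omega+(1-\omega)\,\mathbb E_{\mathcal D}[\phi_0\mid x_i=b_i^1]+o(1/k)$, where
$$\omega=\frac{\alpha}{\alpha+(1-\alpha)(1-\epsilon_l+\nu)}.$$

For $v\ne b_i^1$, subtraction gives
$$Q_i(b_i^1)-Q_i(v)=\omega(1-\bar\phi)+d\Big(\omega\mathcal D_i(z_i)+(1-\omega)\mathbf 1[b_i^1=z_i]-\mathbf 1[v=z_i]\Big)+o(1/k).$$
Put $\Gamma=\omega(1-\bar\phi)+d\omega\nu$, which is $\Theta(1)$. We have $\mathcal D_i(z_i)\ge\nu$, with equality when $b_i^1\ne z_i$. Hence
$$Q_i(b_i^1)-Q_i(v)\ \begin{cases}=\Gamma-d+o(d)&\text{if }v=z_i,\\ \ge\Gamma-o(d)&\text{otherwise.}\end{cases}\tag{7}$$

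**Step 3: the correct values of $b^2$ are adopted first.** Put $W=\tau k^{-3/2}$. W.h.p. no further marked entry is created by iteration $\tau+W$. So $b^2$ is the incumbent throughout this window. After $j$ pulls of $b^2$, put
$$\ell_j=\frac{jk^2}{(1-\alpha)\nu\tau}.$$
Every value had $\Theta(\tau)$ pulls before the window. So, within the window and while $\ell_j\le\Gamma$, the averages for $i\in A$ have changed as follows:

- A value in $b^2$ but not in $b^1$ has gained $\ell_j+o(d)$.
- A value not in $b^2$ has changed by $O(W/\tau)=o(d)$.
- A value in both has lost at most $o(d)$.

Let $U=\{i\in A:b_i^2=z_i\ne b_i^1\}$. By (7), whenever $\Gamma-2d/3\le\ell_j\le\Gamma-d/3$, the favorites equal $z$ on $U$ and $b^1$ on $A\setminus U$.

This range contains $\Omega(\tau/k^3)=\Omega(k/L)$ consecutive integers $j$, all of size $O(\tau/k^2)=o(W)$. By (1), the first of them is reached before iteration $\tau+W/2$. Since $j$ grows by at most one per iteration, it stays in the range for the next $L$ iterations. W.h.p. one of those is an exploration.

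By Hoeffding's inequality, w.h.p. $|U|/k$ is within $\eta$ of $\nu(1-f_A(b^1))$. So the favorites at that exploration have $f_A=f_A(b^1)+|U|/k$ within $2\eta$ of $y_0$. By (5), the exploration pulls a bait.

**Step 4: transfer to the real run.** The ideal run is independent of the coordinates of $z$ in $B$. By Hoeffding's inequality, w.h.p. all its candidates up to $t_1$ have $|f_B-1/K|\le a\eta/2$. Since $pt_1=o(1)$, w.h.p. no outlier coin comes up by then. So the real and ideal runs agree until the first bait $b$ has been selected, at an iteration $\tau^*\in(L^4,t_1]$. By (2), all values have been tried by $\tau^*$.

Put $\theta'=\theta+k^{-14}$. All rewards before $\tau^*$ lie in $[\theta,\theta']$. The bait always returns
$$\mu(b)\ge\theta+a(\gamma-9\eta)\ge\theta'+a\gamma/2.$$

Call an entry a *child* if it is explored while the favorites equal $b$. By (5), a child has $|f_A-y_2|\le4\eta$ and $|f_B-1/K|\le a\eta$. It is therefore masked, and its mean lies in $[\theta-10a\eta,\theta]$. Its ordinary rewards lie in $[\theta,\theta']$, and its outliers lie in $[\theta'-12a\eta/p,\ \theta']$.

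**Step 5: the bait is not abandoned.** Let $G_u$ count the greedy pulls in the $u$ iterations after $\tau^*$. W.h.p. the following three statements hold.

1. $G_u\ge\alpha u/2$ for all $u>L^3$. This follows from Hoeffding's inequality.
2. For all $u$, at most $Lpu$ outlier coins come up in the $u$ iterations after $\tau^*$. Indeed, $j$ coins come up within $j/(Lp)$ iterations with probability at most $(e/L)^j$, and $\sum_{j\ge1}(e/L)^j=o(1)$.
3. Up to iteration $T$, no replay of an entry older than $b$ returns an outlier. Given the types, the expected number of such outliers is at most $pt_1H_T$, which is $o(1)$ on the event (1).

Let $Z_t=\sum_{s\le t}(r_s-\theta')$, where $r_s$ is the reward at iteration $s$. We show by induction that, for $\tau^*\le t\le T$:

> $Z_t>0$; every entry newer than $b$ is a child; and every pull of an entry other than $b$ has returned at most $\theta'$.

This holds at $\tau^*$, because $Z_{\tau^*}\ge a\gamma/2-t_1k^{-14}>0$.

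Suppose that it holds up to $t$. Then $b$ is the incumbent. Every value $v\ne b_i$ has local average at most $\theta'$. The sum of $r_s-\theta'$ over pulls with $x_i=b_i$ is at least $Z_t>0$, since the omitted terms are nonpositive. Hence $g^{t+1}=b$.

Iteration $t+1$ therefore pulls $b$, a child, or an entry older than $b$. In the last two cases it returns at most $\theta'$, by Step 4 and statement 3. With $u=t+1-\tau^*$, statement 2 gives
$$Z_{t+1}\ge\frac{a\gamma}2(1+G_u)-(t_1+u)k^{-14}-12a\eta Lu .$$
If $u\le L^3$, the negative terms are $o(a)$. If $u>L^3$, they are $o(au)$, while $G_u\ge\alpha u/2$. In both cases $Z_{t+1}>0$, which completes the induction.

Every candidate up to $T$ thus has $|f_B-1/K|\le a\eta$. Its expected reward is at most $1/K+2a\le1/K+n^{-1/3}$. ∎

*Proposition 3 (shielded naïve sampling).*

*Proof.* Fix a variable $i$ and a value $v$. Let $I_t$ indicate that iteration $t$ is an exploration in which $X_i$ is drawn uniformly and equals $v$. Let $r_t$ be the reward. Here we condition on the earlier iterations and the current favorites, but not on the current type. Then
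$$\mathbb E[I_t\mid\text{past}]=\kappa_t,\qquad\mathbb E[I_tr_t\mid\text{past}]=\kappa_t\big(\mu_i(v)+c_t\big),$$
where $\kappa_1=\epsilon_l/K_i$ and $\kappa_t=\epsilon_0\epsilon_l/K_i$ for $t>1$. The term $c_t$ is the expected contribution of the other variables to an exploration. It does not depend on $v$.

Put $\Lambda=\sum_{t\le T}\kappa_t$, $\bar c=\Lambda^{-1}\sum_{t\le T}\kappa_tc_t$, $u=\ln(4nK/\delta)$ and $\lambda=\sqrt{u/\Lambda}$. We show that the favorite of $X_i$ loses at most $18\lambda$. This is trivial if $\lambda>1/10$.

Otherwise, apply Lemma 1 to $\pm I_t$ and $\pm I_tr_t$. With probability at least $1-\delta/(nK)$, it first gives $\sum_tI_t\le2\Lambda$, and then
$$\Big|\sum_tI_t-\Lambda\Big|\le3\lambda\Lambda,\qquad\Big|\sum_tI_tr_t-\Lambda\big(\mu_i(v)+\bar c\big)\Big|\le3\lambda\Lambda .$$
Since $\mu_i(v)+\bar c\in[0,1]$, the local average of $v$ is within $6\lambda/(1-3\lambda)\le9\lambda$ of $\mu_i(v)+\bar c$. The shift $\bar c$ is common to all values of $X_i$, so its favorite loses at most $18\lambda$.

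Take a union bound over $i$ and $v$, sum the losses over $i$, and use $\Lambda\ge\epsilon_0\epsilon_lT/K$. ∎
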